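# THE SEMIDEFINITE COMPLEXITY OF THE INTEGER HULL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A\in\mathbb N^{m\times n}$ have no zero column, let $0\ne b\in\mathbb N^m$, and put $B:=\prod_i(b_i+1)$. The discrete Farkas lemma of Lasserre represents the integer hull of $\{x\ge0\mid Ax=b\}$ by a linear program with at most $nB$ variables. We prove that, in the worst case and up to a factor exponential in $m$, semidefinite programming cannot lower the exponent of $B$. For all $\varepsilon>0$ and $\kappa\ge1$ there is a constant $C$ such that every $b$ admits an *explicit* matrix $A$, with $n\le C\log B$ columns, whose integer hull has no semidefinite lift of size less than $C^{-m}B^{1-\varepsilon}$. The same bound holds for every relaxation that overestimates widths by a factor at most $\kappa$. In particular, for each fixed $\varepsilon$, some 0-1 knapsack polytopes with capacity $b$ and $O(\log b)$ items require exact semidefinite lifts of size $\Omega(b^{1-\varepsilon})$. No complexity hypothesis is used.

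## 1. Introduction

Let $A\in\mathbb N^{m\times n}$ be a matrix with nonzero columns $A_1,\dots,A_n$, let $0\neq b\in\mathbb N^m$, and define

$$\mathrm P_1:=\operatorname{conv}\{x\in\mathbb N^n\mid Ax=b\},\qquad B:=\prod_{i=1}^m(b_i+1).\tag{1.1}$$

Lasserre [11] showed that the *integer hull* $\mathrm P_1$ is a linear image of the set of all tuples of polynomials $Q_1,\dots,Q_n$, with nonnegative coefficients, that satisfy

$$z^b-1=\sum_{j=1}^nQ_j(z)(z^{A_j}-1).\tag{1.2}$$

His proof of [11, Proposition 2.2(b)] uses only monomials that divide $z^b$. Restricted to those monomials, (1.2) is a linear program with at most $nB$ nonnegative variables. It is the flow formulation of the classical dynamic program; compare Papadimitriou [14].

The obstacle to using this description is the number $B$. One may hope to reduce it by choosing a better family of functions than monomials, by replacing nonnegative coefficients with sums of squares, or by accepting an approximation. A saving from $B$ to $\sqrt B$ would already be substantial. We ask whether any power saving is possible.

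Exponential lower bounds for linear lifts begin with Fiorini et al. [7]. They were transferred to knapsack polytopes by Pokutta and Van Vyve [16] and by Avis and Tiwary [3]. For semidefinite lifts, the first superpolynomial bounds for explicit polytopes are due to Lee, Raghavendra and Steurer [12]. Much stronger ones were obtained recently in [13], by Kothari and Lin [9], and by Pelleriti and Pokutta [15]. The last paper gives knapsack polytopes with $n$ items and $b=2^{O(n)}$ that require size $2^{\Omega(n)}$. This is a bound $b^c$ with an unspecified constant $c>0$.

An exponent close to one is known in two other settings. Abboud, Bringmann, Hermelin and Shabtay [1] exclude *algorithms* for Subset Sum with running time $b^{1-\varepsilon}2^{o(n)}$, assuming the Strong Exponential Time Hypothesis. Kwan, Sauermann and Zhao [10] construct polytopes with $N$ vertices, in dimension $N^{o(1)}$, whose *linear* lifts have size $N^{1-o(1)}$. Their argument uses the zero pattern of a matrix that is the entrywise square of a matrix of small rank, so it does not extend to semidefinite lifts. For those, the counting argument of Briët, Dadush and Pokutta [6] gives about the fourth root of the number of vertices.

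**Contribution.** We show that the exponent of $B$ is one. Fix $\varepsilon>0$. For *every* $b$ we construct a matrix $A$ with $O(\log B)$ columns such that all semidefinite lifts of $\mathrm P_1$ have size at least

$$C^{-m}B^{1-\varepsilon}.\tag{1.3}$$

The bound persists for relaxations whose width in each direction is at most $\kappa$ times that of $\mathrm P_1$, for any prescribed constant $\kappa$. The constants depend only on $\varepsilon$ and $\kappa$ (Theorem 3.1).

The factor $C^{-m}$ is negligible when $m=o(\log B)$, and in particular for any fixed number of equations. In that range, (1.2) has the best possible exponent of $B$ among all linear and semidefinite formulations. For $m=1$ we obtain an unconditional counterpart, for semidefinite lifts, of the bound in [1].

The proof rests on a geometric result (Theorem 2.1). If a convex set contains $N$ almost orthogonal sign vectors and lies in the convex hull of $N^{O(1)}$ points with bounded coordinates, then its semidefinite lifts have size almost $N$. A small *constant* bound on the normalized inner products suffices. This allows the dimension, and hence the number of columns of $A$, to be logarithmic.

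## 2. Notation and preliminary results

A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $\mathbb S^r_+$ for the cone of real positive semidefinite matrices of order $r$, and $\preceq$ for the associated order. For $\alpha\in\mathbb N^D$, the symbols $u^\alpha$, $|\alpha|$ and $\alpha!$ have their usual meaning. Expectations refer to a uniform $y\in\{\pm1\}^D$. A function on $\{\pm1\}^D$ is identified with its multilinear extension to $\mathbb R^D$.

A convex set $K$ has a *semidefinite lift of size* $r\ge1$ if $K=\pi(\mathcal L\cap\mathbb S^r_+)$ for an affine subspace $\mathcal L$ and an affine map $\pi$. The least such $r$ is denoted by $\operatorname{sxc}(K)$. It does not increase under affine maps or under intersection with affine subspaces. A linear program with $r$ nonnegative variables is the diagonal case, so (1.2) gives

$$\operatorname{sxc}(\mathrm P_1)\le nB.\tag{2.1}$$

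For $\kappa\ge1$, a *$\kappa$-relaxation* of a polytope $\mathrm P$ is a convex set $K\supseteq\mathrm P$ with $K-K\subseteq\kappa(\mathrm P-\mathrm P)$. Equivalently, every linear objective varies over $K$ by at most $\kappa$ times its variation over $\mathrm P$. A linear image of a $\kappa$-relaxation is a $\kappa$-relaxation of the image.

We use two standard facts for $1<p\le2$ (see [5]). The function $M\mapsto\operatorname{tr}M^p$ is convex and nondecreasing on $\mathbb S^r_+$, with gradient $pM^{p-1}$. Also, $0\preceq M_1\preceq M_2$ implies $M_1^{p-1}\preceq M_2^{p-1}$ (the Löwner–Heinz inequality).

### 2.1. Preliminary result

**Theorem 2.1.** *There is an absolute constant $C_0$ with the following property. Let $0<\mu\le1/e$, and let $V\subseteq\{\pm1\}^D$ consist of $N\ge2$ vectors with $|v'\bar v|\le\mu D$ for all distinct $v,\bar v\in V$. Let $\kappa\ge1$, and let $K$ be a convex set such that*

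$$V\subseteq K\subseteq\operatorname{conv}X\quad\text{for some }X\subseteq[-\kappa,\kappa]^D\text{ with }|X|\le N^\kappa.$$

*Then*

$$\operatorname{sxc}(K)\ge\frac{N}{(\kappa\lambda)^{C_0d}},\qquad\text{where}\quad d:=\left\lceil\frac{\ln N}{\ln(1/\mu)}\right\rceil,\quad\lambda:=\ln\frac{2+D/\ln N}{\mu}.\tag{2.2}$$

The proof is given in §2.3, after some comments and two auxiliary statements.

### 2.2. Discussion

(a) The polytope $\operatorname{conv}V$ has a linear lift of size $N$. If $\kappa$ is fixed, $N\ge1/\mu$ and $D\le\mu^{-O(1)}\ln N$, then the exponent of $N$ in (2.2) tends to one as $\mu\to0$. Some hypothesis like the one on $X$ is needed, since the Euclidean ball of radius $\sqrt D$ contains $V$ and has a lift of size $D+1$.

(b) We use the standard factorization of slacks [7, 8]. Put $r:=\operatorname{sxc}(K)+1$. There are matrices $Z_v\in\mathbb S^r_+$ for $v\in K$, and $Q_f\in\mathbb S^r_+$ for the affine functions $f$ that are nonnegative on $K$, such that

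$$f(v)=\operatorname{tr}(Z_vQ_f).\tag{2.3}$$

To see this, pass to the smallest face of the cone that contains the lift, so that $\mathcal L$ contains a positive definite matrix. Conic duality gives $Q\succeq0$ and $c\ge0$ with $f(\pi(Z))=\operatorname{tr}(ZQ)+c$ on $\mathcal L$. Take $Q_f:=\operatorname{diag}(Q,c)$ and $Z_v:=\operatorname{diag}(Z,1)$, where $Z$ is a preimage of $v$ in the lift.

(c) The strategy of replacing one factor in (2.3) by a square of low degree comes from [12]. Smoothing by noise is used for this purpose in [9, 15]; see also [13]. To reach the exponent one, we must carry out the replacement without losing a fixed power of $r$. We do so with a formal square root whose Taylor coefficients are controlled by $\operatorname{tr}(\cdot)^p$, with $p$ close to one.

**Proposition 2.2.** *Let $Q:\{\pm1\}^D\to\mathbb S^r_+$, $J\in\mathbb N$, $1<p\le2$ and $t:=(p-1)/24$. There is a matrix polynomial $W(u)=\sum_{|\alpha|\le J}W_\alpha u^\alpha$ with $r$ rows such that:*

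(a) *$W(u)W(u)'$ and $Q(\sin u_1,\dots,\sin u_D)$ have the same Taylor coefficients at $0$ up to total degree $J$.*

(b) *The matrix $G:=\sum_\alpha\alpha!\,t^{|\alpha|}W_\alpha'W_\alpha$ satisfies $\operatorname{tr}G^p\le\mathbb E\operatorname{tr}Q(y)^p$.*

*Proof.* We use induction on $D$. For $D=0$ take $W:=Q^{1/2}$. For $D\ge1$ write $u=(\bar u,s)$, and let $W^\pm(\bar u)$ be the polynomials given by induction for $Q(\cdot,\pm1)$.

Let $U_\pm$ be the block column with blocks $(\alpha!\,t^{|\alpha|})^{1/2}W^\pm_\alpha$, and let $\Phi(\bar u)$ be the block row with blocks $(\alpha!\,t^{|\alpha|})^{-1/2}\bar u^\alpha I_r$. Here $\alpha\in\mathbb N^{D-1}$ and $|\alpha|\le J$. Then $W^\pm=\Phi U_\pm$. The matrices $\Gamma_\pm:=U_\pm U_\pm'$ have the same order, and $\operatorname{tr}\Gamma_\pm^p=\operatorname{tr}(U_\pm'U_\pm)^p$. Hence, by induction,

$$\tfrac12(\operatorname{tr}\Gamma_+^p+\operatorname{tr}\Gamma_-^p)\le\mathbb E\operatorname{tr}Q(y)^p.\tag{2.4}$$

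Define symmetric matrices $S,Y$ by $\Gamma_\pm^{1/2}=S\pm Y$, and put

$$M:=S^2+Y^2=\tfrac12(\Gamma_++\Gamma_-),\qquad R(s):=\big[\,S+(\sin s)Y,\ \ (\cos s)Y\,\big].$$

Then

$$R(s)R(s)'=M+(\sin s)(SY+YS)=\frac{1+\sin s}2\,\Gamma_++\frac{1-\sin s}2\,\Gamma_-.$$

Let $W$ be the Taylor polynomial of degree $J$ of $\Phi(\bar u)R(s)$. As $Q$ is affine in its last variable, (a) follows.

For (b), write $R(s)=\sum_kR_ks^k$ and $\sigma:=(p-1)/12$. Both $\sinh t$ and $\cosh t-1$ are at most $\sigma$. Truncation only removes positive semidefinite terms from $G$, so

$$G\preceq\sum_kk!\,t^kR_k'R_k=R_0'R_0+\operatorname{diag}\big((\sinh t)Y^2,(\cosh t-1)Y^2\big)\preceq H,$$

where $H:=R_0'R_0+\sigma\operatorname{diag}(Y^2,Y^2)$. Since $R_0=[S,Y]$, we have $R_0R_0'=M$ and $R_0'R_0\preceq2\operatorname{diag}(S^2,Y^2)$. Thus $H\preceq3\operatorname{diag}(M,M)$. Convexity and the Löwner–Heinz inequality give

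$$\begin{aligned}\operatorname{tr}G^p\le\operatorname{tr}H^p&\le\operatorname{tr}M^p+p\sigma\operatorname{tr}\big(H^{p-1}\operatorname{diag}(Y^2,Y^2)\big)\\&\le\operatorname{tr}M^p+(p-1)\operatorname{tr}(M^{p-1}Y^2),\end{aligned}\tag{2.5}$$

because $2p\,3^{p-1}\le12$.

Next, for all real $a,c\ge0$,

$$a^p-c^p-pc^{p-1}(a-c)\ge(p-1)c^{p-1}(\sqrt a-\sqrt c)^2.\tag{2.6}$$

By homogeneity and continuity it suffices to check this for $c=1$ and $a>0$. There it follows from $a^p\ge a+(p-1)a\ln a$ and $a\ln a\ge2a-2\sqrt a$.

We pass to matrices as in the usual proof of Klein's inequality. Apply (2.6) to an eigenvalue $a$ of $\Gamma_\pm$ and an eigenvalue $c$ of $M$, multiply by the squared inner product of the corresponding eigenvectors, and sum over two orthonormal eigenbases. This gives

$$\operatorname{tr}\Gamma_\pm^p-\operatorname{tr}M^p-p\operatorname{tr}\big(M^{p-1}(\Gamma_\pm-M)\big)\ge(p-1)\operatorname{tr}\big(M^{p-1}(\Gamma_\pm^{1/2}-M^{1/2})^2\big).$$

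Average over the two signs. The linear terms cancel, and the average of the two squares is $(S-M^{1/2})^2+Y^2\succeq Y^2$. Therefore the right side of (2.5) is at most the left side of (2.4). This proves (b). $\square$

The function $1-2s$ is negative at $s=1$. The next lemma deduces that its formal square roots have a tail that is not too small.

**Lemma 2.3.** *Let $d\ge1$, and let $w_0,\dots,w_{2d}$ be vectors in a Euclidean space. Suppose that the Taylor polynomial of degree $2d$ of $\|\sum_kw_ks^k\|^2$ is $1-2s+f(s)$, where the absolute values of the coefficients of $f$ sum to at most $1/4$. Then*

$$\sum_{k=d+1}^{2d}\|w_k\|^2\ge\frac{25^{-d}}{30d}.$$

*Proof.* Put $w(s):=\sum_{k\le d}w_ks^k$, $a:=\sum_{k\le d}\|w_k\|$ and $\eta:=\sum_{k>d}\|w_k\|$. Then

$$\|w(s)\|^2=1-2s+f(s)-2\sum_{\substack{i\le d<k\\ i+k\le2d}}\langle w_i,w_k\rangle s^{i+k}.$$

Taking $s=1$ gives $a\eta\ge3/8$. Consequently, for $s\in[-1,1]$,

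$$\|w(s)\|^2\le\tfrac{13}4+2a\eta\le\tfrac{32}3a\eta.$$

By Bernstein's classical inequality, a polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^d$ on the filled ellipse with foci $\pm1$ and semiaxes $\sqrt2$ and $1$. This ellipse contains the unit disc, so each coefficient obeys the same bound.

Applying this to the inner products of $w(s)$ with unit vectors, and using $(d+1)(1+\sqrt2)^d\le5^d$, we get $a^2\le25^d\cdot\frac{32}3a\eta$. Hence $\frac38\le a\eta\le\frac{32}3\,25^d\eta^2$, and so $\eta^2\ge25^{-d}/30$. The Cauchy–Schwarz inequality finishes the proof. $\square$

### 2.3. Proof of Theorem 2.1

We may assume that $\operatorname{sxc}(K)<N$. Put $\tau:=32\kappa^3\ln N$, and call the original dimension $D_0$. Repeat every coordinate $\lceil4\tau/D_0\rceil$ times. This preserves the hypotheses and $\operatorname{sxc}(K)$, and the new dimension $D$ satisfies $4\tau\le D\le D_0+4\tau$. We keep the original value of $\lambda$. Define

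$$\theta:=\sqrt{\tau/D}\le\tfrac12,\qquad T:=\theta D/2,\qquad F:=(e\tau/d)^{2d}.$$

Since $d\le\tau$, we have

$$\sum_{j\le2d}\frac{(2\tau)^j}{j!}\le\Big(\frac\tau d\Big)^{2d}\sum_{j\le2d}\frac{(2d)^j}{j!}\le F.\tag{2.7}$$

*Step 1: a factorization.* Call $y\in\{\pm1\}^D$ *good* if $|y'x|\le T$ for all $x\in X$, and *bad* otherwise. As $T^2=8\kappa^3D\ln N$, Hoeffding's inequality shows that $y$ is bad with probability at most $2N^\kappa N^{-4\kappa}\le N^{-2}$.

By (2.3) there are matrices $Z_v,Q(y)\in\mathbb S^r_+$, with $r\le\operatorname{sxc}(K)+1\le N$, such that

$$\operatorname{tr}(Z_vQ(y))=1-y'v/T\qquad(v\in V,\ y\text{ good}).$$

Set $Q(y):=0$ for bad $y$. Let $\bar Z$ be the average of the $Z_v$ over $V$. Restrict to the range of $\bar Z$, and replace $Z_v$ by $\bar Z^{-1/2}Z_v\bar Z^{-1/2}$ and $Q$ by $\bar Z^{1/2}Q\bar Z^{1/2}$. After this normalization, which does not increase $r$, we have $\bar Z=I_r$. Therefore

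$$\operatorname{tr}Q(y)\le2\quad(y\in\{\pm1\}^D),\qquad\frac1N\sum_{v\in V}\operatorname{tr}Z_v=r.\tag{2.8}$$

*Step 2: a square root.* Put $\Lambda:=\ln(1/\mu)+2+2\ln(1+D/(2d))$. Apply Proposition 2.2 with $J:=2d$ and $p:=1+1/\Lambda$, so that $t=1/(24\Lambda)$. Since $r\le N\le\mu^{-d}$,

$$\operatorname{rank}G\le r\binom{D+2d}{2d}\le e^{d\Lambda}.$$

Hölder's inequality and (2.8) now give

$$\operatorname{tr}G\le(\operatorname{rank}G)^{1-1/p}(\operatorname{tr}G^p)^{1/p}\le2e^d.\tag{2.9}$$

*Step 3: a direction with a small tail.* Write $W_k(v):=\sum_{|\alpha|=k}W_\alpha v^\alpha$. The vectors $(v^\alpha/\sqrt{\alpha!})_{|\alpha|=k}$, for $v\in V$, have Gram matrix $((v'\bar v)^k/k!)_{v,\bar v}$. For $k\ge d$ its absolute row sums, and hence its eigenvalues, are at most $(1+N\mu^k)D^k/k!\le2D^k/k!$. Applying this to each matrix entry, we obtain

$$\sum_{v\in V}\|W_k(v)\|^2\le\frac{2D^k}{k!}\sum_{|\alpha|=k}\alpha!\,\|W_\alpha\|^2.$$

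Together with $\theta^2D=\tau$, (2.7) and (2.9), this yields

$$\sum_{v\in V}\sum_{k=d+1}^{2d}\theta^{2k}\|W_k(v)\|^2\le2F\,t^{-2d}\operatorname{tr}G\le4e^d(24\Lambda)^{2d}F.$$

By (2.8), at least $N/2$ vectors $v\in V$ have $Z_v\preceq2rI_r$. For one of them, the matrices $w_k:=\theta^kZ_v^{1/2}W_k(v)$ therefore satisfy

$$\sum_{k=d+1}^{2d}\|w_k\|^2\le16e^d(24\Lambda)^{2d}F\,\frac rN.\tag{2.10}$$

*Step 4: the tail cannot be too small.* Fix this $v$. Let $g(y):=1-y'v/T$ for bad $y$, and $g(y):=0$ for good $y$. Then $\operatorname{tr}(Z_vQ(y))=1-y'v/T-g(y)$ on the cube, and hence as multilinear polynomials. Since $\mathbb E(y'v)^4\le3D^2$ and $T^2\ge5D$, Hölder's inequality gives $(\mathbb Eg^2)^{1/2}\le2N^{-1/2}$.

Let $g_j$ be the value at $v$ of the homogeneous part of $g$ of degree $j$. By Parseval's identity and the Cauchy–Schwarz inequality, $|g_j|\le2N^{-1/2}\binom Dj^{1/2}$.

Substitute $u=s\theta v$ in Proposition 2.2(a). As $\sin(s\theta v_i)=v_i\sin(s\theta)$, the function $\|\sum_kw_ks^k\|^2$ agrees up to degree $2d$ with

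$$1-\frac2\theta\sin(s\theta)-\sum_{j\le2d}g_j\sin^j(s\theta).$$

Write the Taylor polynomial of degree $2d$ of this expression as $1-2s+f(s)$. The absolute values of the coefficients of $f$ sum to at most

$$2\Big(\frac{\sinh\theta}\theta-1\Big)+\sum_{j\le2d}|g_j|\sinh^j\theta\ \le\ \frac18+2\Big(\frac{(2d+1)F}N\Big)^{1/2}.$$

Here we used $\theta\le1/2$, $\sinh^2\theta\le2\theta^2$ and (2.7).

If $N\ge256(2d+1)F$, then Lemma 2.3 applies, and comparison with (2.10) gives

$$N\le480\,d\,(25e)^d(24\Lambda)^{2d}F\,r.\tag{2.11}$$

If $N<256(2d+1)F$, then (2.11) holds trivially.

Finally, $\tau/d\le32\kappa^3\lambda$ and $D/d\le(D_0/\ln N+128\kappa^3)\ln(1/\mu)$. The second bound shows that $\Lambda=O(\kappa\lambda)$. So (2.11) gives $N\le(c\kappa^4\lambda^2)^{2d}\operatorname{sxc}(K)$ for an absolute constant $c$. As $\kappa\lambda\ge1+\ln2$, this implies (2.2). $\square$

## 3. Main result

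**Theorem 3.1.** *For all $0<\varepsilon<1$ and $\kappa\ge1$ there is a constant $C$ with the following property. For every $m\ge1$ and every nonzero $b\in\mathbb N^m$ there is a matrix $A\in\mathbb N^{m\times n}$, with no zero column and with $n\le C\log B$, such that:*

(a) *The system $Ax=b$ has solutions in $\mathbb N^n$, and all of them lie in $\{0,1\}^n$.*

(b) *Every $\kappa$-relaxation $K$ of $\mathrm P_1$, including $\mathrm P_1$ itself, satisfies*

$$\operatorname{sxc}(K)\ge C^{-m}B^{1-\varepsilon}.$$

*For fixed $\varepsilon$ and $\kappa$, the matrix $A$ can be computed from $b$ in polynomial time.*

In §3.1 we build a polytope, parametrized by $\nu$ signs, that requires size almost $2^\nu$. In §3.2 we express it as the image of an integer hull. In §3.3 we fit the equations of that hull into the prescribed right-hand side, using little more than one bit of $b$ for each sign.

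### 3.1. An auxiliary polytope

Consider a $\Delta$-regular graph on $\{1,\dots,\nu\}$ and an integer $k\ge1$. There are $D=\nu\Delta^{2k-2}$ walks $(i_1,\dots,i_{2k-1})$ in this graph. For $\xi\in\{\pm1\}^\nu$, let $v(\xi)\in\{\pm1\}^D$ list the products $\xi_{i_1}\cdots\xi_{i_{2k-1}}$ along these walks, and put

$$\Theta:=\operatorname{conv}\{v(\xi)\mid\xi\in\{\pm1\}^\nu\}.$$

Taking products along expander walks is a known way to reduce correlations. It is due to Rozenman and Wigderson; see Ta-Shma [17].

**Proposition 3.2.** *For all $0<\varepsilon<1$ and $\kappa\ge1$ there are $\Delta,k,\nu_0$ with the following property. For each $\nu\ge\nu_0$ one can construct, in time polynomial in $\nu$, a $\Delta$-regular graph for which every $\kappa$-relaxation $K$ of $\Theta$ has $\operatorname{sxc}(K)\ge2^{(1-\varepsilon)\nu}$.*

*Proof.* Choose $\delta\in(0,1/2)$ with binary entropy at most $\varepsilon/3$. By [2], for a suitable even $\Delta=\Delta(\delta)$ and all large $\nu$, one can construct in polynomial time a $\Delta$-regular graph on $\nu$ vertices whose normalized adjacency matrix has the form

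$$\Gamma=\mathbf e\mathbf e'+E,\qquad\mathbf e:=\nu^{-1/2}(1,\dots,1)',\qquad\|E\|_{\rm op}\le\delta/2.$$

Suppose that $|\xi'\bar\xi|\le(1-2\delta)\nu$, and let $\Pi:=\operatorname{diag}(\xi_i\bar\xi_i)$. The identity

$$\Gamma\Pi\Gamma=(\mathbf e'\Pi\mathbf e)\,\mathbf e\mathbf e'+\mathbf e\mathbf e'\Pi E+E\Pi\Gamma$$

shows that $\|\Gamma\Pi\Gamma\|_{\rm op}\le1-\delta$. Since $\Gamma\mathbf e=\mathbf e$,

$$\frac{|v(\xi)'v(\bar\xi)|}D=\big|\mathbf e'(\Gamma\Pi\Gamma)(\Pi\,\Gamma\Pi\Gamma)^{k-1}\mathbf e\big|\le(1-\delta)^k=:\mu.$$

Select vectors $\xi$ greedily, so that any two satisfy $|\xi'\bar\xi|\le(1-2\delta)\nu$. Each choice excludes at most $2\cdot2^{\varepsilon\nu/3}$ vectors. For large $\nu$, their images form a set $V$ of $N\ge2^{(1-\varepsilon/2)\nu}$ sign vectors, with pairwise inner products at most $\mu D$ in absolute value.

A $\kappa$-relaxation $K$ contains $V$ and lies in $v+\kappa(\Theta-\Theta)$ for any $v\in V$. The latter set is the convex hull of at most $4^\nu\le N^4$ points of $[-3\kappa,3\kappa]^D$. So for $k\ge1/\delta$, Theorem 2.1 applies with $4\kappa$ in place of $\kappa$.

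Here $d\le1+(\ln N)/(\delta k)$, and $\lambda\le ck$ with $c$ depending only on $\delta$. Thus

$$\ln\frac N{\operatorname{sxc}(K)}\le C_0\Big(1+\frac{\ln N}{\delta k}\Big)\ln(4\kappa ck).$$

Choose first $k$ and then $\nu_0$ so large that the right side is at most $(\varepsilon/2)\ln N$. Then $\operatorname{sxc}(K)\ge N^{1-\varepsilon/2}\ge2^{(1-\varepsilon)\nu}$. $\square$

### 3.2. An integer program for the auxiliary polytope

Fix $\varepsilon,\kappa$, and take $\Delta,k,\nu_0$ from Proposition 3.2. We shall cut $\xi$ into blocks and use several copies of each block. As in [1], a single equation forces all copies of a block to agree, by the convexity argument of Behrend [4].

For positive integers $\ell,h$, put

$$L:=2^h,\qquad\omega:=\ell h\Delta^{2k-1},\qquad\bar\varphi:=\ell L^2(\omega L)^\ell,\qquad R:=2\omega\bar\varphi.$$

Choose $\ell$ with $(1-\varepsilon)(\ell+2)<\ell$. Since $4R=8\ell\,\omega^{\ell+1}L^{\ell+2}$ and $\omega$ is linear in $h$, we can then choose $h$ so large that

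$$2^{\ell h}=L^\ell\ge(4R)^{1-\varepsilon}.\tag{3.1}$$

All these numbers depend only on $\varepsilon$ and $\kappa$.

Identify $\{\pm1\}^{\ell h}$ with $\{0,\dots,L-1\}^\ell$. For $a$ in this set, define

$$\varphi(a):=\sum_{i=1}^\ell a_i(\omega L)^{i-1}+\|a\|^2(\omega L)^\ell,$$

so that $0\le\varphi(a)<\bar\varphi$. For $1\le j\le\omega$,

$$\varphi(a^1)+\dots+\varphi(a^j)=j\varphi(a^0)\quad\Longleftrightarrow\quad a^1=\dots=a^j=a^0.\tag{3.2}$$

Indeed, no carry occurs in the lowest $\ell$ digits in base $\omega L$. The equation on the left therefore gives $\sum_{i=1}^ja^i=ja^0$ and $\sum_{i=1}^j\|a^i\|^2=j\|a^0\|^2$. Hence $\sum_{i=1}^j\|a^i-a^0\|^2=0$.

Now let $\nu\ge\nu_0$ be a multiple of $\ell h$. Split the vertices of the graph of Proposition 3.2 into blocks of size $\ell h$. For a block $g$, let $\mathcal N(g)$ be the set of blocks at graph distance at most $2k-2$ from $g$. This relation is symmetric, $g\in\mathcal N(g)$, and $j_g:=|\mathcal N(g)|-1<\omega$.

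Introduce a variable $x_{g,\sigma}$ for each block $g$ and each assignment $\sigma=(\sigma_f)_{f\in\mathcal N(g)}$ of signs to the blocks of $\mathcal N(g)$. Define two linear forms with nonnegative integer coefficients:

$$\begin{aligned}\chi_g(x)&:=\sum_\sigma x_{g,\sigma},\\ \psi_g(x)&:=\sum_{f\in\mathcal N(g)\setminus\{g\}}\ \sum_\sigma\varphi(\sigma_g)\,x_{f,\sigma}+j_g\sum_\sigma\big(\bar\varphi-\varphi(\sigma_g)\big)\,x_{g,\sigma}.\end{aligned}$$

**Lemma 3.3.** (a) *If $x\ge0$ and $\chi_g(x)=1$ for all $g$, then $0\le\psi_g(x)<R$ for all $g$.*

(b) *The nonnegative integer solutions of*

$$\chi_g(x)=1,\qquad\psi_g(x)=j_g\bar\varphi\qquad\text{for all blocks }g\tag{3.3}$$

*are 0-1 vectors, and $\Theta$ is a linear image of their convex hull.*

*Proof.* (a) We have $\psi_g(x)\le2j_g\bar\varphi<R$.

(b) The equations $\chi_g(x)=1$ select one assignment $\sigma^g$ for each $g$. The equation for $\psi_g$ then reads

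$$\sum_{f\in\mathcal N(g)\setminus\{g\}}\varphi(\sigma^f_g)=j_g\,\varphi(\sigma^g_g).$$

By (3.2), it says that all selected assignments involving $g$ agree on $g$. So the solutions correspond bijectively to the vectors $\xi\in\{\pm1\}^\nu$.

A walk of $2k-2$ steps that starts in $g$ stays in the blocks of $\mathcal N(g)$. The corresponding coordinate of $v(\xi)$ is therefore $\sum_\sigma c_\sigma x_{g,\sigma}$, where $c_\sigma$ is the product of the signs that $\sigma$ assigns along the walk. This defines the required linear map. $\square$

### 3.3. The integer hull

*Proof of Theorem 3.1.* Since $\varepsilon$ is arbitrary, it suffices to prove the bound with $3\varepsilon$ in place of $\varepsilon$. We keep the constants of §3.2.

*The number of blocks.* If $b_i=0$, put $t_i:=0$ and let row $i$ of $A$ be zero. If $b_i\ge1$, let $q_i$ be the least positive integer that does not divide $b_i$. As $q_i-1$ is at most the number of divisors of $b_i$, we have $q_i=O_\varepsilon(b_i^\varepsilon)$. Let $t_i$ be the largest integer $t\ge0$ with $(4R)^t\le b_i/(2q_i)$, and put $t_i:=0$ if there is none. In all cases,

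$$(4R)^{t_i}\ge(b_i+1)^{1-\varepsilon}/C_1$$

for a constant $C_1=C_1(\varepsilon,\kappa)\ge1$. Put $\nu:=\ell h\sum_it_i$. By (3.1),

$$2^{(1-\varepsilon)\nu}\ge C_1^{-m}B^{(1-\varepsilon)^3}\ge C_1^{-m}B^{1-3\varepsilon}.\tag{3.4}$$

If $\nu<\nu_0$, take $A$ to be the single column $b$. By (3.4), the claimed bound is then at most $1$ once $C\ge2^{\nu_0}C_1$. So assume that $\nu\ge\nu_0$. Form the system (3.3), and distribute its blocks among the rows, giving $t_i$ blocks to row $i$.

*The matrix.* Consider a row $i$ with $b_i\ge1$. Write $t:=t_i$, call its blocks $g_0,\dots,g_{t-1}$, and put $H:=(2R)^t$. Define

$$\begin{aligned}\rho_i(x)&:=\sum_{s=0}^{t-1}\big[(H+2^s)\,\chi_{g_s}(x)+2^tR^s\,\psi_{g_s}(x)\big],\\ \beta_i&:=\sum_{s=0}^{t-1}\big[H+2^s+2^tR^s\,j_{g_s}\bar\varphi\big].\end{aligned}$$

Then

$$\beta_i\le tH+(2^t-1)+2^t(R^t-1)<(t+1)H\le(4R)^t.\tag{3.5}$$

It follows that $q_i\beta_i<b_i/2$. This also holds when $t=0$, since then $\beta_i=0$. With one new variable $x_i^0$, let row $i$ of $Ax=b$ be

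$$(b_i-q_i\beta_i)\,x_i^0+q_i\,\rho_i(x)=b_i.\tag{3.6}$$

The matrix $A$ has nonnegative integer entries and no zero column. There are at most $\log_2B$ blocks, each with at most $2^{\ell h\omega}$ variables, and at most $\log_2B$ new variables. Thus $n=O(\log B)$, and the construction takes polynomial time.

*The solutions.* Every solution of (3.3), extended by $x_i^0=1$, solves (3.6). Conversely, take a nonnegative integer solution of all the equations (3.6). The coefficient of $x_i^0$ exceeds $b_i/2$, so $x_i^0\le1$. As $q_i$ does not divide $b_i$, we cannot have $x_i^0=0$. Hence $x_i^0=1$ and $\rho_i(x)=\beta_i$.

Suppose that $t=t_i\ge1$. By (3.5), $\sum_s\chi_{g_s}(x)\le t$. Reducing the equation $\rho_i(x)=\beta_i$ modulo $2^t$ gives

$$\sum_{s=0}^{t-1}2^s\chi_{g_s}(x)\equiv2^t-1\pmod{2^t}.$$

The left side is a sum of at most $t$ powers of two, and its binary expansion has at least $t$ ones. So there are exactly $t$ summands, and they are distinct. That is, $\chi_{g_s}(x)=1$ for every $s$.

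This holds in every row, so Lemma 3.3(a) applies. The equation $\rho_i(x)=\beta_i$ now reduces to an equality between two expansions in base $R$, and it gives $\psi_{g_s}(x)=j_{g_s}\bar\varphi$ for every $s$. Thus (3.3) holds.

Part (a) now follows from Lemma 3.3(b). By the same lemma, a linear map sends $\mathrm P_1$ onto $\Theta$. It sends any $\kappa$-relaxation of $\mathrm P_1$ onto a $\kappa$-relaxation of $\Theta$. Proposition 3.2 and (3.4) prove (b). $\square$

**Corollary 3.4.** *Let $s(b,n)$ be the largest value of $\operatorname{sxc}(\mathrm P_1)$ over all nonnegative integer matrices with at most $n$ columns, none of them zero, for which $\mathrm P_1\ne\emptyset$. Consider a sequence of triples $(m,b,n)$ along which*

$$m=o(\log B),\qquad n/\log B\to\infty,\qquad n=B^{o(1)}.$$

*Then $s(b,n)=B^{1+o(1)}$. The same is true for linear lifts.*

*Proof.* The linear program (1.2) gives the upper bound $nB=B^{1+o(1)}$. For the lower bound, fix $\varepsilon$ and apply Theorem 3.1 with $\kappa=1$. Eventually $C\log B\le n$ and $C^m\le B^\varepsilon$, so that $s(b,n)\ge B^{1-2\varepsilon}$. $\square$

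### 3.4. 0-1 integer programs

By Theorem 3.1(a), the lower bound is unchanged if $x\in\mathbb N^n$ is replaced by $x\in\{0,1\}^n$. For exact lifts it also passes to inequality constraints.

**Corollary 3.5.** *For every $0<\varepsilon<1$ there is a constant $C$ such that each integer $b\ge2$ admits positive integer weights $a_1,\dots,a_n$, with $n\le C\log b$, for which*

$$\operatorname{sxc}\big(\operatorname{conv}\{x\in\{0,1\}^n\mid a'x\le b\}\big)\ge b^{1-\varepsilon}/C.$$

*Consequently, for each such $\varepsilon$ there is $\gamma>0$ such that 0-1 knapsack polytopes do not in general have semidefinite lifts of size $O(b^{1-\varepsilon}2^{\gamma n})$.*

*Proof.* Apply Theorem 3.1 with $m=\kappa=1$. The polytope $\mathrm P_1$ is the face $a'x=b$ of the knapsack polytope, which proves the first assertion. For the second, use the first with $\varepsilon/3$, and choose $\gamma$ so that $2^{\gamma n}\le b^{\varepsilon/3}$ whenever $n\le C\log b$. $\square$

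## 4. Conclusion

The discrete Farkas lemma describes the integer hull with one equation for each divisor of $z^b$. When $m=o(\log B)$, we have shown that the resulting dependence on $B$ has the optimal worst-case exponent. Neither semidefinite constraints nor a constant loss in width can reduce that exponent, even when the number of variables is logarithmic.

Two cases are not settled here. First, Theorem 3.1 gives no information when all entries of $b$ are small compared with $C$. The main example is set partitioning, where $b=(1,\dots,1)$. Second, when $n$ is a fixed power of $B$, our bound does not say how much of the factor $n$ in (2.1) a semidefinite lift must pay.

## References

[1] A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path, *ACM Trans. Algorithms* **18** (2022).

[2] N. Alon. Explicit expanders of every degree and size, *Combinatorica* **41** (2021), 447–463.

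[3] D. Avis, H.R. Tiwary. On the extension complexity of combinatorial polytopes, *Math. Program.* **153** (2015), 95–115.

[4] F.A. Behrend. On sets of integers which contain no three terms in arithmetical progression, *Proc. Nat. Acad. Sci. USA* **32** (1946), 331–332.

[5] R. Bhatia. *Matrix Analysis*, Springer, New York, 1997.

[6] J. Briët, D. Dadush, S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity, *Math. Program.* **153** (2015), 179–199.

[7] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization, *J. ACM* **62** (2015).

[8] J. Gouveia, P.A. Parrilo, R.R. Thomas. Lifts of convex sets and cone factorizations, *Math. Oper. Res.* **38** (2013), 248–264.

[9] P.K. Kothari, A.D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs, arXiv:2612.02300, 2026.

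[10] M. Kwan, L. Sauermann, Y. Zhao. Extension complexity of low-dimensional polytopes, *Trans. Amer. Math. Soc.* **375** (2022), 4209–4250.

[11] J.B. Lasserre. The integer hull of a convex rational polytope, *Discrete Comput. Geom.* **32** (2004), 129–139.

[12] J.R. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations, *Proc. 47th ACM STOC* (2015), 567–576.

[13] OpenAI. Exponential PSD rank of positively shifted matching matrices, preprint, github.com/openai/math, October 2026.

[14] C.H. Papadimitriou. On the complexity of integer programming, *J. ACM* **28** (1981), 765–768.

[15] N. Pelleriti, S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, arXiv:2612.35578, 2026.

[16] S. Pokutta, M. Van Vyve. A note on the extension complexity of the knapsack polytope, *Oper. Res. Letters* **41** (2013), 347–350.

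[17] A. Ta-Shma. Explicit, almost optimal, epsilon-balanced codes, *Proc. 49th ACM STOC* (2017), 238–251.
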